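# Exact Low-Rank Solutions for Linear Matrix Inequalities from a Feasible Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d(r)$ be the dimension of the space of real symmetric, or complex Hermitian, matrices of order $r$, and let $1\le p\le n-2$. By a theorem of Bohnenblust, if fewer than $d(p+1)$ homogeneous linear equations have a nonzero positive semidefinite solution of order $n$, then they have one of rank at most $p$. Ai, Huang and Zhang gave a polynomial-time procedure that reaches this rank with a small error in the equations. We remove the error, provided that one nonzero feasible matrix is given. Over the real numbers, our procedure is deterministic and uses polynomially many arithmetic operations and root extractions. In the Turing model, for rational data and a rational feasible matrix, we give a Monte Carlo polynomial-time algorithm. It describes an exact solution of rank at most $p$, either by algebraic numbers of degree $O(p^3)$ or through the unique optimum of a rational semidefinite program. The digits of this solution can then be computed in polynomial time.

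*Key words:* rank reduction; linear matrix inequality; exact algorithm; bit complexity

*MSC2020 subject classification:* Primary: 90C22; secondary: 15A03, 68Q25

## 1. Introduction.

Many questions about quadratic equations amount to finding a solution of small rank for a system of linear matrix inequalities (LMI). A rank-one solution of a semidefinite relaxation solves the underlying quadratic problem, and in distance geometry the rank is the dimension of the configuration. A feasible matrix of high rank is often at hand, and the task is to lower its rank without disturbing the constraints.

The basic rank bound is due to Barvinok [4] and Pataki [21]. Im and Wolkowicz [16] refined it for systems that are not strictly feasible. Under mild conditions the basic bound tolerates one more equation. This fact goes back to Bohnenblust [7], and it was developed by Friedland and Loewy [13], Au-Yeung and Poon [3], and Barvinok [5], who asked for an efficient construction. Ai, Huang and Zhang [1] answered the question approximately. Starting from an exact feasible matrix, and using exact spectral decompositions, their bisection procedure finds a matrix of the required rank that violates the equations by at most $\epsilon$. An exact solution appears only as a cluster point.

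A small violation does not place a matrix near an exact solution. This is the distinction between weak and strong approximation in Etessami and Yannakakis [12], and Example 2.1 shows that the gap is doubly exponential here. Exact methods are known in special cases. Constructive rank-one decompositions are given in [2], and for fixed rank the number of equations is fixed, so the algorithm of Grigoriev and Pasechnik [14] applies. The symbolic algorithms of Henrion, Naldi and Safey El Din [15] and Naldi [20] treat any rank, but their complexity bounds are not polynomial when all dimensions grow. Polynomial-time solvability of semidefinite programs in a probabilistic sense is studied in [23]. In the present paper the constraints are arbitrary.

Our goal is an exact version of the main theorem of [1], with the same rank and the same number of equations, when a feasible matrix is given. We first obtain a finite deterministic procedure over the real numbers with root extraction. The main result is a Monte Carlo algorithm of polynomial bit complexity for rational input. It needs no nondegeneracy or strict feasibility, and no condition number enters its running time. To our knowledge, no polynomial-time method for locating an exact solution at this bound was known when the rank is part of the input.

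The two procedures are presented in §2. In §3 we discuss the role of the starting point, give an exact version of the Friedland–Loewy theorem that needs no starting point, and show some limits on closed-form solutions.

## 2. An exact rank reduction procedure.

Let $\mathcal F$ be $\mathbb R$ or $\mathbb C$, and let $\beta=1$ or $2$ accordingly. The real space $\mathcal{SF}^n$ of Hermitian matrices of order $n$ over $\mathcal F$ has dimension
$$d(n)=n+\beta n(n-1)/2.$$
Its standard basis consists of the matrices $e_je_j^{\mathrm T}$, $e_je_k^{\mathrm T}+e_ke_j^{\mathrm T}$ and, in the complex case, $\mathrm i(e_je_k^{\mathrm T}-e_ke_j^{\mathrm T})$, where $j<k$. We write $A\cdot X=\operatorname{tr}(AX)$, and $\|\cdot\|$ is the Frobenius norm. A complex number is treated as a pair of real numbers, and the words "rational" and "integer" refer to both parts.

Given $A_1,\dots,A_m\in\mathcal{SF}^n$, put
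$$\mathcal L=\{X\in\mathcal{SF}^n\mid A_i\cdot X=0,\ i=1,\dots,m\},\qquad \mathcal P=\{X\in\mathcal L\mid X\succeq0,\ \operatorname{tr}X=1\}.$$
The standing condition is
$$m\le d(p+1)-1,\qquad 1\le p\le n-2. \tag{1}$$
The result to be improved is the following.

**Theorem 2.1** (Ai, Huang and Zhang [1, Theorem 2.3]). *If (1) holds and $\mathcal P\ne\varnothing$, then a matrix $X\succeq0$ with $\|X\|=1$, $\operatorname{rank}X\le p$ and $\operatorname{dist}(X,\mathcal L)\le\epsilon$ can be found in time polynomial in $n$ and $\log(1/\epsilon)$.*

This conclusion need not locate an exact solution unless $\epsilon$ has exponentially many digits.

**Example 2.1.** Let $\mathcal F=\mathbb R$, $q\ge2$, $p=2q+1$ and $n=p+q+1$. Partition $X$ so that its first diagonal block has order $p-1$ and its second diagonal block $Y$ is indexed by $0,1,\dots,q,z$. Require the off-diagonal block to vanish, and impose
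$$Y_{0z}=0,\qquad 2Y_{01}=Y_{00}-Y_{zz},\qquad Y_{0,j+1}=Y_{jj}-Y_{zz}\ \ (1\le j<q),\qquad Y_{0q}=0.$$
There are $p(q+2)=d(p+1)-1$ equations, and $I_n$ satisfies all of them. Put $x_0=1$, $x_z=0$ and $x_j=2^{-2^{j-1}}$ for $1\le j\le q$. The matrix $\widehat X=\operatorname{diag}(I_{p-1},xx^{\mathrm T})$ has rank $p$ and violates only the last equation, by $2^{-2^{q-1}}$.

Suppose that $X\in\mathcal L$, $X\succeq0$, $\operatorname{rank}X\le p$ and $\|X-\widehat X\|<1$. The first block of $X$ is then positive definite and $Y_{00}>0$, so $Y$ has rank one. The equations other than the last force $Y$ to be a positive multiple of $xx^{\mathrm T}$, which contradicts the last. Since $\operatorname{tr}\widehat X\le p+1$, the matrix $\widehat X/\operatorname{tr}\widehat X$ is at distance at least $1/(p+1)$ from every member of $\mathcal P$ of rank at most $p$.

From now on $r=p+1$. By adding zero matrices we assume in the proofs that $m=d(r)-1$. Put $A_0=I_n$ and $b=(1,0,\dots,0)^{\mathrm T}\in\mathbb R^{m+1}$. For $U\in\mathcal F^{n\times s}$ define
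$$M_U:\mathcal{SF}^s\to\mathbb R^{m+1},\qquad M_U\Delta=\big(A_i\cdot U\Delta U^{\mathrm H}\big)_{i=0}^m .$$
We identify $M_U$ with its matrix in the standard basis. It is square when $s=r$.

Every $X\in\mathcal P$ of rank $s$ can be written as $U\Delta U^{\mathrm H}$ with $U\in\mathcal F^{n\times s}$, $\Delta\succ0$ and $M_U\Delta=b$. For instance, let $U$ consist of $s$ independent columns of $X$, and let $\Delta$ be the inverse of the corresponding principal submatrix. The next lemma is the classical reduction step of [4, 21].

**Lemma 2.1.** *Let $X=U\Delta U^{\mathrm H}\in\mathcal P$, where $U$ has full column rank $s$ and $\Delta\succ0$.*

(i) *Suppose that $U\Delta'U^{\mathrm H}\in\mathcal L$ and that $\Delta'$ is not a multiple of $\Delta$. If $\lambda$ is the largest root of $\det(\lambda\Delta-\Delta')$, then a positive multiple of $U(\lambda\Delta-\Delta')U^{\mathrm H}$ belongs to $\mathcal P$ and has rank less than $s$. Any nonzero $\Delta'\in\ker M_U$ can be used.*

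(ii) *If $X$ is an extreme point of $\mathcal P$, then $M_U$ is injective, and hence $s\le r$.*

*Proof.* The matrix $\lambda\Delta-\Delta'$ is positive semidefinite, singular and nonzero. A nonzero $\Delta'\in\ker M_U$ is not a multiple of $\Delta$, because $M_U\Delta\neq0$. For such a $\Delta'$, both matrices $U(\Delta\pm t\Delta')U^{\mathrm H}$ lie in $\mathcal P$ for small $t$, so $X$ is not extreme. □

By a *root extraction* we mean the operation that returns a specified real root of a real univariate polynomial.

**Theorem 2.2.** *Suppose that (1) holds and that $X_0\in\mathcal P$ is given. A matrix $X^*\in\mathcal P$ with $\operatorname{rank}X^*\le p$ can be found deterministically with polynomially many arithmetic operations and comparisons, and at most $n-p+1$ root extractions of degree $O(n^2)$.*

*If $\operatorname{rank}X_0\le p+1$, then two root extractions suffice, and $X^*$ is defined over an extension of degree at most $2(p+1)(d(p+1)-1)$ of the field generated by the input. If in addition the input is rational, then $X^*$ is computed in deterministic polynomial time in the Turing model.*

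The proof uses the path of subspaces introduced in [1]. We solve the equations along the whole path at once, as rational functions of its parameter.

*Proof.* If the rank $s$ exceeds $r$, then $d(s)>m+1$, so $M_U$ has a kernel and Lemma 2.1(i) applies. After at most $n-r$ such steps the rank is at most $r$. It remains to treat $X=U\Delta_0U^{\mathrm H}\in\mathcal P$ of rank $r$. If $M_U$ is singular, one more step finishes the work. Assume therefore that $M_U$ is invertible.

Since $r<n$, some coordinate vector $u$ lies outside the range of $U$. Solve
$$A_i\cdot(U\Gamma U^{\mathrm H}+uu^{\mathrm H})=0,\qquad i=0,\dots,m,$$
for $\Gamma\in\mathcal{SF}^r$, and let $\tau$ be the largest root of $\det(\tau\Delta_0-\Gamma)$. The matrix $H=U(\tau\Delta_0-\Gamma)U^{\mathrm H}$ is positive semidefinite of rank at most $p$, and $uu^{\mathrm H}-H\in\mathcal L$. Choose a basis $w_1,\dots,w_r$ of the range of $U$ such that the span of $w_1,\dots,w_p$ contains the range of $H$. The matrix
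$$W_t=[\,w_1,\dots,w_p,\ (1-t)w_r+tu\,]$$
has full column rank for $0\le t\le1$. Moreover, for some $G\succeq0$ of order $p$,
$$W_1\operatorname{diag}(-G,1)W_1^{\mathrm H}=uu^{\mathrm H}-H\in\mathcal L. \tag{2}$$

Put $g(t)=\det M_{W_t}$ and $D(t)=\operatorname{adj}(M_{W_t})\,b\in\mathcal{SF}^r$. Then $g(0)\ne0$. Regard $\Delta(t)=D(t)/g(t)$ as a matrix of rational functions in lowest terms. We have $\Delta(0)\succ0$, and $M_{W_t}\Delta(t)=b$ wherever $\Delta$ has no pole. Let $\varphi$ be the numerator of $\det\Delta(t)$ in lowest terms. Let $t^*$ be its smallest root in $(0,1]$, or let $t^*=1$ if there is none.

We claim that $\Delta$ has no pole in $[0,t^*]$. Suppose that $t'\le t^*$ is the first pole. On $[0,t')$ the matrix $\Delta(t)$ is continuous and nonsingular, hence positive definite. Thus $W_t\Delta(t)W_t^{\mathrm H}$ stays in the bounded set $\mathcal P$. The least singular value of $W_t$ is bounded away from zero on $[0,1]$, so $\Delta(t)$ is bounded on $[0,t')$. This is impossible at a pole. The claim follows, and the same continuity argument gives $\Delta(t^*)\succeq0$.

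If $\varphi(t^*)=0$, then $X^*=W_{t^*}\Delta(t^*)W_{t^*}^{\mathrm H}$ is the required matrix. Otherwise $t^*=1$ and $\Delta(1)\succ0$. Since $p\ge1$, the matrix $\operatorname{diag}(-G,1)$ is not a multiple of $\Delta(1)$. By (2), Lemma 2.1(i) then produces $X^*$.

We next bound the degree of $\varphi$. Let $e_{jk}\in\{0,1,2\}$ count how many of the indices $j,k$ equal $r$. A column of $M_{W_t}$ belonging to position $(j,k)$ has degree at most $e_{jk}$ in $t$, and these bounds sum to $\beta p+2$ over all columns. Hence $\deg D_{jk}\le\beta p+2-e_{jk}$. As $\varphi$ divides $\det D$,
$$\deg\varphi\le r(\beta p+2)-2=2m.$$
Thus we extract $\tau$, of degree at most $r$, and one further root, of degree at most $\max(2m,r)=2m$. The other operations are linear algebra, interpolation, polynomial gcds and Sturm sequences.

For rational input, all computations take place in a tower of two extensions of $\mathbb Q$ of polynomial degree. The standard algorithms for real algebraic numbers [6, 18] perform them in polynomial time. They return $X^*$ as a polynomial, with rational matrix coefficients, in one real algebraic number specified by an integer polynomial and an isolating interval. □

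When $X_0$ has high rank, this procedure builds a long tower of extensions, and it gives no polynomial bound on the bit complexity. Our main theorem avoids the tower. Let $\ell\ge n$ denote the bit size of the input.

**Theorem 2.3.** *Suppose that (1) holds, that $A_1,\dots,A_m$ are rational, and that a rational $X_0\in\mathcal P$ is given. For every integer $k\ge1$, a randomized algorithm runs in time polynomial in $\ell$ and $k$ in the Turing model and, with probability at least $1-2^{-k}$, describes a matrix $X^*\in\mathcal P$ with $\operatorname{rank}X^*\le p$ in one of two ways:*

(a) *explicitly, over a real number field of degree at most $2(p+1)(d(p+1)-1)$;*

(b) *as $TYT^{\mathrm H}/\operatorname{tr}(TYT^{\mathrm H})$, where $T$ is a rational matrix and $Y$ is the unique optimal solution of a rational semidefinite program.*

*From this description, a rational matrix within distance $\epsilon$ of $X^*$ can be computed deterministically, for any $0<\epsilon<1$, in time polynomial in $\ell$, $k$ and $\log(1/\epsilon)$.*

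We first explain the idea. Minimizing a random linear function over $\mathcal P$ gives an extreme point, whose rank is at most $p+1$. The difficulty is that a numerical solver cannot tell a zero eigenvalue from an extremely small one. We show that, with high probability, an optimum of rank $p+1$ is well enough conditioned to be rounded to a *rational* feasible matrix of the same rank. Theorem 2.2 then applies. If the rounding fails, we conclude that the optimum itself has rank at most $p$.

We begin with a reduction. If $\operatorname{rank}X_0\le r$, Theorem 2.2 gives (a). Otherwise let $T$ consist of a maximal independent set of columns of $X_0$, and replace $A_i$ by $T^{\mathrm H}A_iT$ for $i\geq 1$. A trace-one solution $Y$ of the new system gives the solution $TYT^{\mathrm H}/\operatorname{tr}(TYT^{\mathrm H})$ of the old one. The denominator is at least $2^{-\operatorname{poly}(\ell)}$, so only polynomially many digits are lost. Until the proof is complete, we may therefore assume that
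$$X_0\succ0,\qquad n\ge r+1,\qquad A_1,\dots,A_m\text{ have integer entries}.$$
Here and below, each occurrence of "poly" stands for a fixed polynomial that does not depend on the instance.

Let $\nu=d(n)$, let $E_1,\dots,E_\nu$ be the standard basis, and put $C(c)=\sum_jc_jE_j$. Note that $|E_j\cdot X|\le1$ on $\mathcal P$, and that $\|X\|^2\le\sum_j(E_j\cdot X)^2$ on $\mathcal{SF}^n$. Consider
$$h(c)=\min\{C(c)\cdot X\mid X\in\mathcal P\}. \tag{3}$$
Since $X_0\succ0$, a matrix $X\in\mathcal P$ is optimal if and only if there is $y\in\mathbb R^{m+1}$ with
$$S=C(c)-\sum_{i=0}^my_iA_i\succeq0,\qquad SX=0. \tag{4}$$

We use the following theorem of Grötschel, Lovász and Schrijver, in the form given in [11, Theorem 1.1]. Suppose that a rational semidefinite program comes with a rational feasible point, and with the radii of balls about that point, within the affine constraint space, that are respectively contained in and contain the feasible set. Then a rational, exactly feasible matrix with objective error at most $\delta$ can be found in time polynomial in the bit size of these data and $\log(1/\delta)$. For (3), the radii $\det X_0$ and $2$ will do. The complex case reduces to the real one by the usual embedding of order $2n$.

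The procedure has two parameters, $N$ and $\delta$, which are fixed in the proof.

> **Finding an Exact Low-Rank Solution**
>
> *Sampling:* Draw $c$ uniformly from $\{0,1/N,\dots,(N-1)/N\}^\nu$. Compute a rational $\widetilde X\in\mathcal P$ with $C(c)\cdot\widetilde X\le h(c)+\delta$.
>
> *Rounding:* Select $r$ columns of $\widetilde X$, each time taking one that is farthest from the span of those already selected. Call the resulting matrix $\widetilde U$.
>
> *Termination:* If $M_{\widetilde U}$ is invertible and $\widetilde\Delta=M_{\widetilde U}^{-1}b\succ0$, apply Theorem 2.2 to the rational matrix $\widetilde U\widetilde\Delta\widetilde U^{\mathrm H}\in\mathcal P$ and return the result. Otherwise return the program (3).

The analysis rests on three lemmas. The first is a quantitative form of the known fact that a generic linear objective has quadratic growth; compare Bolte, Daniilidis and Lewis [8].

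**Lemma 2.2.** *For $\kappa>0$, let $\mathcal G_\kappa$ be the set of $c\in[0,1]^\nu$ for which some optimal $X$ and some $X'\in\mathcal P$ satisfy*
$$\|X'-X\|^2>\kappa\,C(c)\cdot(X'-X).$$
*Then $\operatorname{vol}\mathcal G_\kappa\le48\nu^2/\kappa$.*

*Proof.* Put $K=\kappa/(8\nu)$. As a function of one coordinate $c_j$, the function $h$ is concave with slopes in $[-1,1]$. Its negative second derivative is therefore a measure $\mu$ of mass at most $2$. By the Hardy–Littlewood maximal inequality [22, Theorem 7.4], the set of $t$ for which $\mu((t-s,t+s))>2Ks$ for some $s>0$ has length at most $6/K$. Also,
$$2h(c)-h(c+se_j)-h(c-se_j)=\int(s-|z-c_j|)_+\,d\mu(z).$$
Hence, outside a subset of the cube of volume at most $6\nu/K=48\nu^2/\kappa$, the left side is at most $2Ks^2$ for all $j$ and all $s>0$.

Fix such a $c$, an optimal $X$, and $X'\in\mathcal P$. Put $\gamma=C(c)\cdot(X'-X)$ and $\xi_j=E_j\cdot(X'-X)$. Bound one of the values $h(c\pm se_j)$ from above using $X$, and the other using $X'$. The two choices give $s|\xi_j|\le\gamma+2Ks^2$. Taking $s=|\xi_j|/(4K)$ yields $\xi_j^2\le8K\gamma$. Summing over $j$ gives $\|X'-X\|^2\le\kappa\gamma$. □

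The second lemma is the key step. It uses a dimension count for the equation $C=S+\sum_i y_iA_i$. Such counts appear in Boumal, Voroninski and Bandeira [9] and, with volume estimates, in Cifuentes and Moitra [10]. In those papers, the objectives that admit a slack of large corank form a set of positive codimension. Here the dimensions are equal, and we use this equality to transfer a volume bound from subspaces to objectives.

Let $J\subset\{1,\dots,n\}$ have $r$ elements, and let $B\in\mathcal F^{(n-r)\times r}$. With the rows indexed by $J$ listed first, put
$$U_J(B)=\begin{bmatrix}I_r\\ B\end{bmatrix},\qquad V_J(B)=\begin{bmatrix}-B^{\mathrm H}\\ I_{n-r}\end{bmatrix}.$$
The ranges of these two matrices are orthogonal complements. Define
$$g_J(B)=\det M_{U_J(B)},\qquad D_J(B)=\operatorname{adj}(M_{U_J(B)})\,b,\qquad f_J=g_J\det D_J.$$
Then $f_J$ is an integer polynomial in the real coordinates of $B$, of degree at most $\omega=2(r+1)d(r)$. Let $\mathcal Q$ be the cube on which these coordinates lie in $[-1,1]$.

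For $0<\eta<1$ and $R\ge1$, let $\mathcal E_\eta$ be the set of $c\in[0,1]^\nu$ that have a representation
$$C(c)=V_J(B)ZV_J(B)^{\mathrm H}+\sum_{i=0}^my_iA_i, \tag{5}$$
where $f_J\not\equiv0$, $B\in\mathcal Q$, $|f_J(B)|\le\eta$, and all coordinates of $Z\in\mathcal{SF}^{n-r}$ and $y$ lie in $[-R,R]$.

**Lemma 2.3.** *For a suitable $R=2^{\operatorname{poly}(\ell)}$, the following hold for all $0<\eta<1$.*

(i) *Suppose that $c\in[0,1]^\nu\setminus\mathcal E_\eta$ and that (3) has a unique optimal solution $X$. Then either $\operatorname{rank}X\le p$, or $X=U_J(B)\Delta U_J(B)^{\mathrm H}$ with $\Delta\succ0$, $B\in\mathcal Q$ and $|f_J(B)|>\eta$.*

(ii) $\operatorname{vol}\mathcal E_\eta\le2^{\operatorname{poly}(\ell)}\eta^{1/\omega}$.

*Proof.* (i) The matrix $X$ is extreme, so by Lemma 2.1(ii) we may assume that its rank is $r$. In a basis matrix for its range, choose rows $J$ whose determinant has maximal modulus. By Cramer's rule, the range has a basis $U=U_J(B)$ with $B\in\mathcal Q$. Write $X=U\Delta U^{\mathrm H}$. By Lemma 2.1(ii), $M_U$ is invertible. Hence $A_0,\dots,A_m$ are linearly independent and $\Delta=D_J(B)/g_J(B)\succ0$. In particular, $f_J(B)\ne0$.

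Take $S$ and $y$ as in (4). Since $SU=0$, equation (5) holds with $Z$ the principal submatrix of $S$ complementary to $J$. Furthermore,
$$\lambda_{\min}(X_0)\operatorname{tr}S\le S\cdot X_0=C(c)\cdot(X_0-X)\le2\nu.$$
Thus $\|Z\|\le\|S\|\le2^{\operatorname{poly}(\ell)}$. The vector $y$ expresses $C(c)-S$ in terms of independent integer matrices, so Cramer's rule gives $\|y\|\le2^{\operatorname{poly}(\ell)}$. Choose $R$ above both bounds. Then $c\notin\mathcal E_\eta$ forces $|f_J(B)|>\eta$.

(ii) We first recall an elementary estimate. If $f$ is a nonzero integer polynomial of degree at most $\omega$, and the variables $z_j$ are independent and uniform on $[-1,1]$, then
$$\Pr(|f(z)|\le\eta)\le\omega\,\eta^{1/\omega}. \tag{6}$$
Indeed, let $\eta^{1/\omega}<\xi<1$, and let $f_1(z_2,z_3,\dots)z_1^{a_1}$ be the leading term of $f$ in $z_1$. For fixed $z_2,z_3,\dots$, we have $|f|\ge|f_1|\xi^{a_1}$ unless $z_1$ is within $\xi$ of one of $a_1$ complex roots. This exception has probability at most $a_1\xi$. Repeat the argument with $f_1$, and continue until a nonzero integer remains. The exponents $a_j$ sum to at most $\omega$. Hence $|f|\ge\xi^\omega>\eta$ except with probability at most $\omega\xi$, and (6) follows.

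For fixed $J$, equation (5) defines a polynomial map $(B,Z,y)\mapsto c$. Its domain has dimension
$$\beta r(n-r)+d(n-r)+d(r)=d(n)=\nu.$$
The volume of the image of a set is at most the integral over that set of the absolute Jacobian determinant. Both the Jacobian on the box under consideration and the volume of that box are at most $2^{\operatorname{poly}(\ell)}$. By (6), the condition $|f_J(B)|\le\eta$ retains at most the fraction $\omega\eta^{1/\omega}$ of the box. Summing over at most $2^n$ sets $J$ proves (ii). □

The third lemma passes from volume to a finite grid. The argument is a standard one; compare Koiran [17].

**Lemma 2.4.** *There is $\Lambda=2^{\operatorname{poly}(n)}$, independent of $\kappa$ and $\eta$, such that the vector $c$ drawn by the procedure satisfies*
$$\Pr(c\in\mathcal G_\kappa\cup\mathcal E_\eta)\le\operatorname{vol}(\mathcal G_\kappa\cup\mathcal E_\eta)+\nu\Lambda/N.$$

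*Proof.* By Milnor [19, Theorem 3], a subset of $\mathbb R^v$ defined by a system of nonstrict polynomial inequalities whose degrees sum to $e$ has at most $(2+e)^v$ connected components.

For each $J$, the corresponding part of $\mathcal E_\eta$ is a projection of such a set, with $v$ and $e$ polynomial in $n$. The same is true of $\mathcal G_\kappa$. To see this, express optimality by (4), write each of $X$, $X'$ and $S$ as a square matrix times its conjugate transpose, and write the strict inequality as
$$w^2\big(\|X'-X\|^2-\kappa\,C(c)\cdot(X'-X)\big)\ge1$$
with a new variable $w$. Projection does not increase the number of components. Fixing all but one coordinate of $c$, we conclude that $\mathcal G_\kappa\cup\mathcal E_\eta$ meets each axis-parallel line in at most $\Lambda=2^{\operatorname{poly}(n)}$ intervals or points.

An interval of length $a$ contains at most $Na+1$ grid points. Replacing one uniform coordinate on $[0,1]$ by a uniform grid coordinate therefore raises the probability by at most $\Lambda/N$. Apply this to the $\nu$ coordinates in turn. □

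*Proof of Theorem 2.3.* Let $\theta=2^{-k}/3$ and $\kappa=48\nu^2/\theta$. Choose $\eta=2^{-\operatorname{poly}(\ell,k)}$ so that $\operatorname{vol}\mathcal E_\eta\le\theta$, and let $N$ be the least power of two with $N\ge\nu\Lambda/\theta$. By the three lemmas, $c\notin\mathcal G_\kappa\cup\mathcal E_\eta$ with probability at least $1-2^{-k}$. Assume that this event occurs. Then (3) has a unique optimal solution $X$, and
$$\|X'-X\|^2\le\kappa\big(C(c)\cdot X'-h(c)\big)\qquad\text{for all }X'\in\mathcal P. \tag{7}$$
Put $\delta=\zeta^2/\kappa$, so that $\|\widetilde X-X\|\le\zeta$. We show that, for a suitable $\zeta=2^{-\operatorname{poly}(\ell,k)}$, the test in the termination step succeeds whenever $\operatorname{rank}X>p$.

Call a quantity *moderate* if it is bounded by $2^{\operatorname{poly}(\ell,k)}$, with a polynomial independent of $\zeta$. If $\operatorname{rank}X>p$, Lemma 2.3(i) gives $X=U\Delta U^{\mathrm H}$ with $U=U_J(B)$ and $|f_J(B)|>\eta$. Both $|g_J(B)|$ and $|\det D_J(B)|$ are moderate and their product exceeds $\eta$, so their reciprocals are moderate. Consequently $\|M_U^{-1}\|$ and $1/\det\Delta$ are moderate. Since $\Delta$ is a principal submatrix of $X$, its eigenvalues are at most $1$. Hence $\sigma=\lambda_{\min}(\Delta)\ge\det\Delta$ has a moderate reciprocal.

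By interlacing, the $r$th largest eigenvalue of $X$ is at least $\sigma$. If $\zeta\le\sigma/2$, then $\widetilde X$ is at distance at least $\sigma/2$ from every matrix of rank less than $r$. At each selection in the rounding step, some column is therefore at distance at least $\sigma/(2\sqrt n)$ from the span of the earlier ones. The product of the $r$ selected distances equals the product of the singular values of $\widetilde U$, each of which is at most $1$. Thus the least singular value of $\widetilde U$ is at least
$$\sigma'=\big(\sigma/(2\sqrt n)\big)^r.$$

Let $\widehat U$ consist of the same columns of $X$, so that $\|\widehat U-\widetilde U\|\le\zeta$. We have $\widehat U=UQ$, where $Q$ consists of the rows of $\widehat U$ indexed by $J$. Hence $\|Q\|\le1$, and if $\zeta\le\sigma'/2$, then $Q$ is invertible and $\|Q^{-1}\|$ is moderate. Since $M_{\widehat U}\Theta=M_U(Q\Theta Q^{\mathrm H})$, the norm $\|M_{\widehat U}^{-1}\|$ is moderate, and
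$$M_{\widehat U}^{-1}b=Q^{-1}\Delta Q^{-\mathrm H}\succeq\sigma I_r.$$
Finally, $\|M_{\widetilde U}-M_{\widehat U}\|$ is at most a moderate multiple of $\zeta$. All these bounds are uniform in $c$. We can therefore fix $\zeta=2^{-\operatorname{poly}(\ell,k)}$ in advance so that $M_{\widetilde U}$ is invertible and $\|M_{\widetilde U}^{-1}b-M_{\widehat U}^{-1}b\|<\sigma$. The test then succeeds.

If the test succeeds, Theorem 2.2 gives an output of type (a). If it fails, then $\operatorname{rank}X\le p$, and program (3) is a correct output of type (b). All parameters have polynomial bit size, so the running time is polynomial.

In case (a), digits are obtained by refining the isolating interval. In case (b), inequality (7) shows that a feasible matrix with objective error at most $\epsilon^2/\kappa$ lies within $\epsilon$ of $X$, and such a matrix can be computed in polynomial time. □

An output of type (a) is correct for every choice of $c$. Only type (b) carries a probability of error. We do not know whether the randomness can be removed.

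For brevity, we say that a matrix is *produced exactly* if a randomized algorithm, polynomial in the input size and $k$, returns with probability at least $1-2^{-k}$ a finite description of it from which its digits are computable as in Theorem 2.3. The next two statements are exact counterparts of Corollary 2.1 of [1], and of Theorem 2.4 and Corollary 2.2 of [1], respectively.

**Corollary 2.1.** *Suppose that (1) holds, that $A_1,\dots,A_m$ are rational, and that a rational $X_0\succeq0$ of trace one is given. Then a matrix $X^*\succeq0$ of trace one and rank at most $p$, with $A_i\cdot X^*=A_i\cdot X_0$ for all $i$, can be produced exactly. In particular, $X^*$ satisfies every inequality on these values that $X_0$ satisfies.*

*Proof.* Apply Theorem 2.3 to the matrices $A_i-(A_i\cdot X_0)I_n$. □

**Theorem 2.4.** *Let $1\le p\le n-2$. Let $\mathcal A$ be the set of $X\succeq0$ satisfying $m\le d(p+1)$ rational linear equations or nonstrict inequalities, not necessarily homogeneous. Suppose that the input includes a rational $X_0\in\mathcal A$ and a rational upper bound $t_{\max}$ for the trace on $\mathcal A$. Then a matrix $X^*\in\mathcal A$ of rank at most $p$ can be produced exactly.*

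*Proof.* We use the homogenization from [1]. We may assume that $X_0\ne0$. Let $A_i$ be the constraint matrices and put $a_i=A_i\cdot X_0$. Since $\mathcal A$ is bounded, some $a_i$ is nonzero, say $a_m$. Apply Theorem 2.3 to the matrices $A_i-(a_i/a_m)A_m$, $i<m$, starting from $X_0/\operatorname{tr}X_0$. The result $\widehat X$ satisfies $A_i\cdot\widehat X=sa_i$ for all $i$, where $s=A_m\cdot\widehat X/a_m$.

If $s\le0$, then $\widehat X-sX_0$ is a nonzero recession direction of $\mathcal A$, which is impossible. Hence $X^*=\widehat X/s\in\mathcal A$. Since $1/s=\operatorname{tr}X^*\le t_{\max}$, the division loses only polynomially many digits. □

## 3. Consequences and limitations.

We first consider what remains when no feasible matrix is supplied. Part (i) below recovers the small-residual guarantee of Theorem 2.1, with randomization, in the Turing model.

**Theorem 3.1.** *Suppose that (1) holds and that $A_1,\dots,A_m$ are rational.*

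(i) *If $\mathcal P\ne\varnothing$ and a rational $\epsilon>0$ is part of the input, then a matrix $X^*\succeq0$ of trace one and rank at most $p$, with $|A_i\cdot X^*|\le\epsilon$ for $1\le i\le m$, can be produced exactly.*

(ii) *If the input includes a rational $\rho>0$ such that $\mathcal P$ contains a matrix $X\succeq\rho I_n$, then a member of $\mathcal P$ of rank at most $p$ can be produced exactly.*

*Proof.* (i) Put $s_0=2+\max_{1\le i\le m}|\operatorname{tr}A_i|$. Minimize $s$ subject to $X\succeq0$, $\operatorname{tr}X=1$ and $|A_i\cdot X|\le s\le s_0$ for $1\le i\le m$. This program has a bounded feasible set, optimal value zero, and the strictly feasible point $(I_n/n,\,s_0-1)$. We can therefore compute a rational feasible pair with $s\le\epsilon$. Apply Corollary 2.1 to its matrix.

(ii) Solve the same program with $X\succeq(\rho/2)I_n$ in place of $X\succeq0$. Project the result orthogonally onto $\{X\in\mathcal L\mid\operatorname{tr}X=1\}$. The projection is rational, and it moves the matrix by at most $2^{\operatorname{poly}(\ell)}\epsilon$. For $\epsilon=\rho\,2^{-\operatorname{poly}(\ell)}$ it lies in $\mathcal P$, and Theorem 2.3 applies. □

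Dropping all such information from Theorem 2.3 would require progress on semidefinite feasibility itself. Let $\mathcal K\subseteq\mathcal{SF}^q$ be a rational subspace such that either $\mathcal K$ or $\mathcal K^\perp$ contains a positive definite matrix. Take $p=2q$ and $n=p+2$. Require the leading block of order $2q$ to be $\operatorname{diag}(X_1,X_2)$ with $X_1\in\mathcal K$ and $X_2\in\mathcal K^\perp$, and require the last diagonal block to have trace zero. Then (1) holds and $\mathcal P\ne\varnothing$. Throughout $\mathcal P$ we have $\operatorname{tr}X_1=1$ in the first case and $\operatorname{tr}X_1=0$ in the second. A few digits of any exact solution would thus decide which case holds, and we know of no polynomial-time algorithm for that problem.

In one classical application the starting point comes for free. The following is an exact version of the theorem of Friedland and Loewy [13]. Its approximate version is Theorem 3.6 of [1], whose reduction we follow.

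**Theorem 3.2.** *Let $1\le p\le n-2$, and let $\mathcal K\subseteq\mathcal{SF}^n$ be a subspace defined by at most $d(p+1)$ rational equations. Then a nonzero $Y\in\mathcal K$ whose smallest eigenvalue has multiplicity at least $n-p$ can be produced exactly.*

*Proof.* If $I_n\in\mathcal K$, take $Y=I_n$. Otherwise $\mathcal L=\mathcal K\oplus\mathbb RI_n$ has codimension at most $d(p+1)-1$ and contains $I_n/n$. Theorem 2.3 gives $X^*=Y+sI_n$, where $Y\in\mathcal K$ and $s$ are rational linear functions of $X^*$. Since $X^*$ is nonzero and singular, $Y\ne0$. The smallest eigenvalue of $Y$ is $-s$, and its multiplicity is $n-\operatorname{rank}X^*\geq n-p$. □

We close with two examples concerning the form of the output. All but at most one of the roots in Theorem 2.2 are eigenvalues of definite Hermitian pencils. The first example shows that some root of another kind is needed. In particular, arithmetic, square roots and spectral decompositions, which are the operations used in [1], cannot always reach an exact solution in finitely many steps.

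**Example 3.1.** Let $\mathcal F=\mathbb R$, $n=3$ and $p=1$, and impose $X_{13}=X_{22}$ and $X_{33}=X_{12}+X_{11}$. The matrix with rows $(2,0,1)$, $(0,1,0)$, $(1,0,2)$ is a positive definite solution. The rank-one solutions are the multiples of $xx^{\mathrm T}$, where $x=(1,t,t^2)^{\mathrm T}$ and $t^4-t-1=0$. This quartic and its resolvent cubic $z^3+4z-1$ are irreducible over $\mathbb Q$, and both have nonreal roots.

Numbers obtained from $\mathbb Q$ by arithmetic, real square roots and Hermitian eigenvalues lie in a tower of real fields, each Galois over its predecessor. In such a step, an irreducible polynomial with a nonreal root cannot acquire a root, because it would then split. Hence the cubic stays irreducible throughout the tower. By induction so does the quartic: it cannot acquire a root, and a quadratic factor would give a root of the cubic. Thus $t$ is never reached.

The second example shows that, for general real data, the degree bound in Theorem 2.2 cannot be extended to starting points of high rank.

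**Example 3.2.** Let $\mathcal F=\mathbb R$, let $a\ge4$ be even, and put $n=2a$ and $p=3a/2$. Let $t_1,\dots,t_n$ be positive and algebraically independent, and put $K=\mathbb Q(t_1,\dots,t_n)$. Require the two diagonal blocks of $X$ to be a common multiple of $\operatorname{diag}(t_1,\dots,t_a)$ and $\operatorname{diag}(t_{a+1},\dots,t_n)$. There are $a(a+1)-1$ equations, so (1) holds, and $\operatorname{diag}(t_1,\dots,t_n)$ is a positive definite solution.

Suppose that $X\in\mathcal P$ has rank at most $p$ and entries in a finite extension $K'$ of $K$. The two block rows of $Xx=0$ show that the form
$$\sum_{j\le a}t_jx_j^2-\sum_{j>a}t_jx_j^2$$
vanishes on $\ker X$, which has dimension at least $p/3$ over $K'$. Extend to $K'$ the lexicographic valuation of $K$ that gives $t_j$ the value $e_j\in\mathbb Z^n$. The new value group $\Gamma$ satisfies $[\Gamma:\mathbb Z^n]\le[K':K]$.

Group the indices $j$ by the class of $e_j$ modulo $2\Gamma$, and choose one representative from each group. On the representative coordinates the form has no nontrivial zero over $K'$, because its nonzero terms have distinct values. Hence at least $p/3$ indices are not representatives. Each such index $j$, with representative $j'$, gives an element $(e_j-e_{j'})/2\in\Gamma$. Modulo $\mathbb Z^n$ these are independent elements of order two. Therefore $[K':K]\ge2^{p/3}$.

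Example 3.2 uses transcendental data. Whether rational input always admits an explicit solution of polynomial degree, so that outputs of type (b) could be avoided, is left open.

## References

[1] Ai, W., Y. Huang, S. Zhang. 2008. On the low rank solutions for linear matrix inequalities. *Math. Oper. Res.* **33** 965–975.

[2] Ai, W., Y. Huang, S. Zhang. 2011. New results on Hermitian matrix rank-one decomposition. *Math. Programming* **128** 253–283.

[3] Au-Yeung, Y.-H., Y. T. Poon. 1979. A remark on the convexity and positive definiteness concerning Hermitian matrices. *Southeast Asian Bull. Math.* **3** 85–92.

[4] Barvinok, A. 1995. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* **13** 189–202.

[5] Barvinok, A. 2001. A remark on the rank of positive semidefinite matrices subject to affine constraints. *Discrete Comput. Geom.* **25** 23–31.

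[6] Basu, S., R. Pollack, M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

[7] Bohnenblust, F. 1948. Joint positiveness of matrices. Unpublished manuscript.

[8] Bolte, J., A. Daniilidis, A. S. Lewis. 2011. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* **36** 55–70.

[9] Boumal, N., V. Voroninski, A. S. Bandeira. 2020. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* **73** 581–608.

[10] Cifuentes, D., A. Moitra. 2022. Polynomial time guarantees for the Burer–Monteiro method. *Adv. Neural Inform. Processing Systems* **35**.

[11] de Klerk, E., F. Vallentin. 2016. On the Turing model complexity of interior point methods for semidefinite programming. *SIAM J. Optim.* **26** 1944–1961.

[12] Etessami, K., M. Yannakakis. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* **39** 2531–2597.

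[13] Friedland, S., R. Loewy. 1976. Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. *Pacific J. Math.* **62** 389–399.

[14] Grigoriev, D., D. V. Pasechnik. 2005. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Comput. Complexity* **14** 20–52.

[15] Henrion, D., S. Naldi, M. Safey El Din. 2016. Exact algorithms for linear matrix inequalities. *SIAM J. Optim.* **26** 2512–2539.

[16] Im, J., H. Wolkowicz. 2021. A strengthened Barvinok–Pataki bound on SDP rank. *Oper. Res. Lett.* **49** 837–841.

[17] Koiran, P. 1995. Approximating the volume of definable sets. *Proc. 36th IEEE Sympos. Foundations Comput. Sci.*, 134–141.

[18] Loos, R. 1982. Computing in algebraic extensions. B. Buchberger, G. E. Collins, R. Loos, eds. *Computer Algebra: Symbolic and Algebraic Computation*. Springer, Vienna, 173–187.

[19] Milnor, J. 1964. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* **15** 275–280.

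[20] Naldi, S. 2018. Solving rank-constrained semidefinite programs in exact arithmetic. *J. Symbolic Comput.* **85** 206–223.

[21] Pataki, G. 1998. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23** 339–358.

[22] Rudin, W. 1987. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

[23] Semidefinite programming is almost always polynomial time. 2026. Preprint, arXiv:2612.27844.
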